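# Logarithmic regret of plain UCB in restless and reactive bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a bandit have memory, as restless Markov chains do, the known algorithms with logarithmic regret commit to an arm for blocks of rounds. Blocks are used because an arm observed at data-dependent times has a biased sample mean. We settle whether `UCB1`, which has no blocks, works in this setting. Under the standard assumptions on restless arms it does not: on one two-armed instance, its regret is linear for every exploration constant. It does work as soon as the rewards of each arm can always fluctuate to both sides of their mean. This covers Gilbert–Elliott channels, as well as Bernoulli rewards driven by a hidden state that reacts to the learner. The pseudo-regret is then $O(\sum_a \log(T)/\Delta_a)$, almost surely for every exploration constant and in expectation for a large one. With a known horizon, the regret is also $O(\sqrt{KT\log T})$. The proofs use the shrinking-shaking behavior of confidence bounds to show that optimism builds the blocks it needs.

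## 1 Introduction

The algorithm `UCB1` of Auer et al. (2002) was designed for independent rewards, but many arms have memory. A radio channel keeps evolving while it is not used, and a user reacts to what was shown before. For *rested* Markov arms, which are frozen between pulls, `UCB1` still has logarithmic regret (Tekin and Liu, 2010). For *restless* arms, the observed rewards no longer form a path of the chain, and their average can stay far from the stationary mean.

The literature avoids this bias by changing the algorithm. Tekin and Liu (2011, 2012) play regenerative cycles and discard the other samples. Liu et al. (2013) use growing epochs. Grünewälder and Khaleghi (2019) exhibit a sampling rule with a persistent bias, conclude that standard UCB is unsuitable, and use growing batches. When the environment reacts to the learner, blocks appear again as phases (de Farias and Megiddo, 2006), mini-batches (Arora et al., 2012) and doubling episodes (Azar et al., 2013). To our knowledge, neither a regret bound nor a counterexample was known for `UCB1` itself on restless arms, even for two-state chains.

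We compete with the best fixed arm, as the works on restless arms above do. Index policies cannot compete with the best switching policy (Ortner et al., 2014).

Our starting point is the **shrinking-shaking effect** of Boone and Gaujal (2025). A pull moves an optimistic estimate in two ways: the bonus shrinks and the sample mean shakes. The balance between the two decides how long an optimistic learner stays with its choice. For independent Bernoulli arms, Boone (2023) had related these stays to first passages of a random walk. Both works regard long stays on a seemingly bad choice as a defect. We show that they correct the bias of the sample mean.

**Contribution.** We first show that `UCB1` has linear regret on an instance that meets all the assumptions of Tekin and Liu (2011), whatever its exploration constant (Theorem 3). We then prove that a condition on the fluctuations of the rewards restores the classical regret rates (Theorem 4). The condition holds for restless chains with self-loops and for noisy reactive environments, and one coin flip per round enforces it for any finite irreducible arms. Finally, we show that long stays are necessary: Thompson Sampling has linear regret in an environment covered by our theorem (Proposition 11).

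## 2 Preliminaries

**General notations.** There are $K\ge2$ arms. At round $t$ the learner pulls $A_t$ and receives $R_t\in[0,1]$. The filtration $(\mathcal F_t)$ may contain hidden states of the environment. The arm $A_t$ is $\mathcal F_{t-1}$-measurable and $R_t$ is $\mathcal F_t$-measurable. We write $N_a(t)$ and $\hat\mu_a(t)$ for the number of pulls of $a$ before round $t$ and their average reward. A **burst** is a maximal run of consecutive pulls of one arm.

### 2.1 Plain UCB

A **schedule** is a positive non-decreasing sequence $\beta_t\to\infty$. At every round, UCB pulls an arm of largest **index**

$$I_a(t):=\hat\mu_a(t)+\sqrt{\beta_t/N_a(t)}.\tag{1}$$

The index is infinite if $N_a(t)=0$, and ties go to the smallest label. The schedule is **slow** if

$$\omega_t:=t(\beta_{t+1}-\beta_t)/\beta_t\to0 .$$

Slow schedules satisfy $\beta_t=t^{o(1)}$ and $\beta_{2t}/\beta_t\to1$. `UCB1` with exploration constant $L$ uses $\beta_t=L\log\max(t,2)$, which is slow. The original constant is $L=2$.

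Every arm is pulled infinitely often. Indeed, an abandoned arm would have an index of order $\sqrt{\beta_t}$, while an arm pulled infinitely often has an index $o(\sqrt{\beta_t})$.

We mostly follow one arm $a$ along its own pulls, and drop $a$ from the notation. Its $n$-th pull occurs at round $\tau_n$ and yields $X_n$. We set $S_n:=X_1+\dots+X_n$ and $\mathcal G_n:=\mathcal F_{\tau_{n+1}-1}$. The count $n\ge1$ is a **break** if $\tau_{n+1}>\tau_n+1$, an event that belongs to $\mathcal G_n$. We write $B(m,n)$ for the number of breaks $i$ with $m<i<n$.

### 2.2 Arms with memory

The first assumption gives each arm a long-run mean when it is played without interruption. It puts no constraint on what happens between pulls.

**Assumption 1 (Poisson equation).** There is $H\ge1$ such that every arm has a mean $\mu_a\in[0,1]$ and $\mathcal F_{t-1}$-measurable variables $h_a(t)\in[0,H]$ with

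$$\mathbf E[R_t+h_a(t+1)\mid\mathcal F_{t-1}]=\mu_a+h_a(t)\quad\text{on }\{A_t=a\}.$$

Under this assumption, $W_n:=\sum_{i\le n}\big(X_i-\mu+h(\tau_i+1)-h(\tau_i)\big)$ is a $(\mathcal G_n)$-martingale. The terms in $h$ telescope within a burst, so for $0\le m\le n$,

$$\big|S_n-S_m-(n-m)\mu-(W_n-W_m)\big|\le H\big(1+B(m,n)\big).\tag{2}$$

Each increment of $W$ lies conditionally in an interval of length $H+1\le2H$. By Hoeffding's lemma and Ville's inequality, for every finite stopping time $m$, all $\theta,y>0$ and either sign,

$$\mathbf P\big(\exists n\ge m:\ \pm(W_n-W_m)\ge\theta(n-m)+y\ \big|\ \mathcal G_m\big)\le e^{-2\theta y/H^2}.\tag{3}$$

The difficulty is the right-hand side of (2), which can be of order $n$.

**Assumption 2 (Shaking).** There are an integer $k$ and $p>0$ such that, for every arm and every $n\ge0$,

$$\mathbf P(S_{n+k}-S_n\ge k\mu+H+1\mid\mathcal G_n)\ge p,\qquad \mathbf P(S_{n+k}-S_n\le k\mu-1\mid\mathcal G_n)\ge p .$$

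These inequalities extend to finite stopping times $n$. They force $k\ge2$ and $p\le\frac12$. The following examples are verified in Appendix D.

**Proposition 1.** *Assumptions 1 and 2 hold, with constants independent of the schedule, in the following cases.*

1. *Restless arms. The arms are independent finite irreducible Markov chains that move at every round. Every state has a self-loop, and each arm pays a non-constant function of its state.*
2. *Reactive environments. There is a finite hidden state $z$. Pulling $a$ yields a Bernoulli reward of mean $r(z,a)\in(0,1)$, and moves $z$ by a kernel $P_a$ with a single recurrent class.*
3. *Dithered rewards. The environment satisfies Assumption 1, and UCB is fed $(R_t+3w\xi_t)/(1+3w)$, where $w\ge1$ and the $\xi_t\in\{0,1\}$ are fresh fair coins. If $w\ge H$, the new constants $(H,k,p)$ can be taken equal to $(1,16,2^{-16})$.*

The first case includes Gilbert–Elliott channels, which are two-state chains with positive transition probabilities.

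### 2.3 Regret

Let $*$ be an arm of largest mean $\mu_*$, and let $\Delta_a:=\mu_*-\mu_a$.

**Definition 2.** The **expected regret** is $\mathrm{Reg}(T):=T\mu_*-\mathbf E\sum_{t\le T}R_t$. The **pseudo-regret** is

$$\mathrm{PReg}(T):=\sum_{t\le T}\Delta_{A_t}+H\cdot(\text{number of bursts in rounds }1,\dots,T).$$

Telescoping Assumption 1 within bursts gives $\mathrm{Reg}(T)\le\mathbf E[\mathrm{PReg}(T)]$. In a reactive environment, always pulling $a$ earns $T\mu_a\pm H$ in expectation. So $\mathrm{Reg}(T)$ is, up to $H$, the policy regret against the best fixed arm (Arora et al., 2012).

## 3 Restless arms can lead UCB to linear regret

Tekin and Liu (2011) assume independent, finite, irreducible and aperiodic chains, with positive rewards and a unique best arm. They also require each kernel $P$ to have an irreducible multiplicative symmetrization $P'P$, where $P'$ is the time reversal of $P$. These conditions do not suffice for UCB.

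**Theorem 3.** *There are two stationary restless arms meeting all these conditions on which UCB has $\mathrm{Reg}(T)=\Omega(T)$ for every slow schedule.*

The best arm repeats a pattern in which a short drop comes just before its most rewarding stretch. UCB leaves at each drop and comes back too late. The proof is in Appendix C. The construction relies on the rewards being nearly predictable, which Assumption 2 rules out.

## 4 Logarithmic regret when arms shake

> **Theorem 4 (Main result).** *Let Assumptions 1 and 2 hold, and set $\kappa:=9kH/p$ and $L_0:=1000\,kH^2/p$.*
>
> 1. *Gap-free. Let $T\ge2$ and $\beta_t=L\log\max(t,T)$ with $L\ge L_0$. With probability at least $1-T^{-3}$,*
> $$T\mu_*-\sum_{t\le T}R_t\le\sqrt{LKT\log T}+K .$$
>
> *Suppose now that the best arm is unique, and take any slow schedule.*
>
> 2. *Single run. Almost surely,*
> $$\limsup_{T\to\infty}\frac{\mathrm{PReg}(T)}{\beta_T}\le10\kappa^2\sum_{a\ne*}\frac1{\Delta_a}.$$
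> 3. *In expectation. If $\beta_t\ge L_0\log t$ for all large $t$, the same bound holds for $\mathbf E[\mathrm{PReg}(T)]$, and hence for $\mathrm{Reg}(T)$.*

**Comment 1.** Assertion 2 applies to the original `UCB1` with no tuning. In assertion 3, some lower bound on the exploration constant is needed even for independent rewards (Salomon et al., 2013). A schedule equal to $\log t\cdot\log\log t$ for large $t$ meets the condition without any knowledge of the environment.

**Comment 2.** The dependence on the gaps is the classical one, whereas the bound of Tekin and Liu (2011) contains $\sum_a\log(T)/\Delta_a^2$. Our constants can be much larger than those of block algorithms, since $p$ may be exponentially small in $H$. Dithering with $w=H$ removes this dependence and gives $\mathrm{Reg}(T)=O(H\sqrt{KT\log T})$ for $T\ge K$.

**Outline of the proof.** Section 4.1 describes a burst as a random walk. Section 4.2 shows that an arm whose index is too low soon starts a burst that lasts until the index recovers, so that UCB stays optimistic. Section 4.3 bounds the upward bias: each burst has a fixed chance of lowering the second largest index, which can only fall so far. Section 4.4 combines the two.

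### 4.1 The lead of the current arm

For $t>K$, let $V(t):=\max_{b\ne A_t}I_b(t)$ be the **runner-up** index. An arm that is not pulled changes its index only through $\beta_t$. Since $V(t+1)$ is the second largest index at round $t+1$,

$$V(t+1)\le\max_{b\ne A_t}I_b(t+1)\le V(t)\sqrt{\beta_{t+1}/\beta_t}\le V(t)\Big(1+\frac{\omega_t}{2t}\Big).\tag{4}$$

So $V$ is nearly non-increasing, much like the prevailing charge of Weber (1992).

Fix an arm $a$. For $n\ge1$ and $t=\tau_{n+1}$, its **lead** just before and just after the pull is

$$Y_n:=n\big(I_a(t)-V(t)\big),\qquad Y_{n+1}^-:=(n+1)\Big(I_a(t+1)-\max_{b\ne a}I_b(t+1)\Big).$$

If $n\ge2$ is not a break, then $Y_n=Y_n^-$. In all cases,

$$Y_n\ge\max(0,Y_n^-),\qquad\text{and}\qquad Y_n^-\le0\ \text{ if $n$ is a break.}\tag{5}$$

**Lemma 5.** *If $t=\tau_{n+1}$ and $I_a(t)\le2$, then*

$$Y_{n+1}^-\ \ge\ Y_n+\underbrace{X_{n+1}-S_n/n}_{\text{shaking}}-\underbrace{0.6\sqrt{\beta_t/n}}_{\text{shrinking}}-\ \omega_t .$$

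*Proof.* We have $V(t)\le2$ and $n+1\le t$, so (4) gives

$$Y_{n+1}^-\ge Y_n+X_{n+1}+\sqrt{\beta_t}\big(\sqrt{n+1}-\sqrt n\big)-V(t)-\omega_t .$$

Use $V(t)\le S_n/n+\sqrt{\beta_t/n}$ and $\sqrt{n+1}-\sqrt n\ge0.4/\sqrt n$. ∎

This is the decomposition of Boone and Gaujal (2025, Section 4.2), applied to the lead. A related use of random-walk leads to limit switching appears in Devroye et al. (2013).

### 4.2 Shaking keeps UCB optimistic

**Definition 6.** A count $n\ge1$ is **$\theta$-underrated** if $Y_{n+1}^-\ge Y_n+X_{n+1}-\mu+\theta$.

Along underrated counts, the lead has a positive drift as long as the burst goes on. Shaking can lift the lead above $H$, after which the burst has a fair chance of surviving. This yields an analogue of (3) for the observed rewards, with no term for the breaks.

**Lemma 7 (Escape).** *Let $m\ge1$, $\theta\in(0,\frac12]$ and $y>0$. Consider the event that, for some $n>m$, the counts $m,\dots,n-1$ are all $\theta$-underrated and*

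$$S_n-S_m\le(n-m)(\mu-\theta)-y .$$

*Its probability is at most $2\exp\big(-p\theta y/(kH^2)\big)$.*

**Lemma 8 (Optimism).** *The following hold for every arm $a$.*

1. *If the schedule is slow, then $\liminf_t I_a(t)\ge\mu_a$ almost surely.*
2. *Let $T\ge2$ satisfy $\beta_T\ge L_0\log T$, and let $\varepsilon_T:=\max\{\omega_t:\beta_T/2\le t<T\}$, with $\max\emptyset=0$. With probability at least $1-T^{-3}$,*
$$S_n/n+\sqrt{\beta_T/n}\ge\mu_a-\varepsilon_T\quad\text{for all }1\le n\le N_a(T).$$

Both lemmas are proved in Appendix A. They use the assumptions on arm $a$ only.

### 4.3 The shrinking runner-up bounds the number of bursts

For a fixed arm, let

$$x_n:=V(\tau_{n+1})-\mu,\qquad C_n:=H\big(1+B(0,n)\big).$$

The arm has the largest index at round $\tau_{n+1}$. By (2), for every $\beta\ge\beta_{\tau_{n+1}}$,

$$nx_n\le W_n+C_n+\sqrt{\beta n}.\tag{6}$$

A bad arm can therefore be pulled often only if it has many bursts. The next lemma charges these bursts to the fall of $x_n$. As in the coherence lemma of Boone and Gaujal (2025), the argument is that each of them has a fixed chance of spending a limited budget.

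**Lemma 9 (Number of bursts).** *Each arm has a random variable $\Gamma\ge0$, with $\mathbf P(\Gamma>y)\le e^{-y}$, for which the following holds pathwise. Suppose that $\beta\ge\max(1,\beta_{\tau_{n+1}})$, $4k^2\beta\le m\le n$, $\omega\ge\sup_{t>m}\omega_t$ and $x_m,\dots,x_n\ge0$. Then*

$$C_n\le\kappa\Big(1+\Gamma+\frac m{4k}+mx_m+\sum_{i=m}^{n-1}x_i-nx_n+\omega n+\sqrt{\beta n}\Big).\tag{7}$$

**Lemma 10 (Asymptotic regime).** *Suppose that the best arm is unique and the schedule is slow. There are a constant $c_0$ and an almost surely finite variable $\Theta\ge1$ such that, for every $a\ne*$:*

1. *$N_a(T+1)\le c_0(\beta_T+\Theta)$ for all $T$;*
2. *$x_n\to\Delta_a$ almost surely.*

*If $\beta_t\ge L_0\log t$ for all large $t$, then $\mathbf E[\Theta]<\infty$.*

The proofs are in Appendix B.

### 4.4 Establishing the regret guarantees

*Proof of Theorem 4, assertion 1.* The schedule is constant up to $T$, so $\varepsilon_T=0$. By Lemma 8, with probability at least $1-T^{-3}$ we have $I_*(t)\ge\mu_*$ for all $t\le T$. On this event, consider an arm pulled $N$ times in $T$ rounds. Its index was at least $\mu_*$ at its last pull, so $N\mu_*-S_N\le1+\sqrt{\beta_TN}$. Sum over the arms and apply the Cauchy–Schwarz inequality.

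*Assertion 2.* Let $T\to\infty$ and write $\beta:=\beta_T$ and $m:=\lceil4k^2\beta\rceil$. For an arm $a\ne*$, let $n:=N_a(T+1)-1$, which is $O(\beta)$ by Lemma 10. Any two bursts of $*$ are separated by a burst of another arm. So $\mathrm{PReg}(T)$ is at most $O(1)$ plus the sum over $a\ne*$ of $\Delta_an+2C_n$.

If $n<m$, this quantity is at most $3Hm$, which is below $\kappa^2\beta$ for large $T$.

If $n\ge m$, apply (7) with $\omega=\sup_{t>m}\omega_t=o(1)$. Since $x_i\to\Delta_a$, we have $mx_m+\sum_{i=m}^{n-1}x_i-nx_n=o(n)$. Moreover $k\beta\le\frac12\sqrt{\beta n}$. Hence

$$C_n\le\tfrac32\kappa\sqrt{\beta n}+o(\beta).$$

By (3), $W_n=o(n)$ almost surely. So (6) gives $\Delta_an\le2\kappa\sqrt{\beta n}$ for large $T$, that is, $\sqrt{\beta n}\le2\kappa\beta/\Delta_a$. Therefore

$$\Delta_an+2C_n\le5\kappa\sqrt{\beta n}+o(\beta)\le10\kappa^2\beta/\Delta_a+o(\beta).$$

*Assertion 3.* We have $\mathrm{PReg}(T)\le H+(1+2H)\sum_{a\ne*}N_a(T+1)$. By Lemma 10, $\mathrm{PReg}(T)/\beta_T$ is dominated by a multiple of the integrable variable $\Theta$. Apply the reverse Fatou lemma to assertion 2. ∎

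## 5 Beyond UCB

A learner that eventually explores only in short bursts cannot enjoy these guarantees.

**Proposition 11.** *Fix a learner and $j\ge1$. Run it on independent Bernoulli arms of means $(\frac12,\frac14)$, and suppose that with positive probability it pulls arm 2 in $j+1$ consecutive rounds only finitely often. Then it has linear regret in a reactive environment as in Proposition 1.*

*Proof.* Let the hidden state $z$ be the current number of consecutive pulls of arm 2, capped at $j$. Arm 1 has mean reward $\frac12$. Arm 2 has mean reward $\frac34$ if $z=j$ and $\frac14$ otherwise, so $\mu_*=\frac34$.

By hypothesis, there are $t_0$ and $c>0$ such that, on the independent arms and with probability at least $c$, arm 2 is never pulled from $z=j$ after round $t_0$. On such histories, the likelihood ratio of the reactive environment to the independent one is at least $3^{-t_0}$. No round has mean reward above $\frac34$, so $\mathrm{Reg}(T)\ge c\,3^{-t_0}(T-t_0)/4$. ∎

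Boone (2023) shows that on two Bernoulli arms, Thompson Sampling and MED almost surely end up making at most one suboptimal pull in every window of a given length. Proposition 11 applies to both with $j=1$.

We leave two questions open. The gap-free bound uses the horizon, and we have not proved it for $\beta_t=L\log t$. We also do not know the best dependence of $\kappa$ and $L_0$ on $H$, $k$ and $p$.

## Appendix A. Optimism under biased sampling

### A.1 The escape lemma: Proof of Lemma 7

Let $Q_n:=S_n-n(\mu-\theta)$. Its increments are larger than $-1$. We split the pulls into **attempts**, delimited by stopping times $m=m_1<m_2<\cdots$. Given a finite $m_j$:

- If $S_{m_j+k}-S_{m_j}<k\mu+H+1$, set $m_{j+1}:=m_j+k$.
- Otherwise, let $m_{j+1}$ be the first $l>m_j+k$ such that $W_l-W_{m_j+k}\le-\theta(l-m_j-k)-1$, and $\infty$ if there is none.

**(STEP 1)** *On $\{m_j<\infty\}$, we have $\mathbf P(m_{j+1}=\infty\mid\mathcal G_{m_j})\ge q:=p\theta/H^2$.*

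*Proof.* By Assumption 2 and (3), this probability is at least $p(1-e^{-2\theta/H^2})$. Use $1-e^{-x}\ge x/2$ for $x\in[0,1]$. ∎

**(STEP 2)** *If $m,\dots,n-1$ are $\theta$-underrated, then $Q_l-Q_{m_j}>-k$ whenever $m_j<l\le\min(m_{j+1},n)$.*

*Proof.* The claim is clear for $l\le m_j+k$. Larger $l$ occur only in the second case above, where $Q_{m_j+k}-Q_{m_j}\ge H+1$. We show by induction that every $l\le n$ with $m_j+k\le l<m_{j+1}$ satisfies $Q_l>Q_{m_j}$ and is not a break.

Suppose that none of $m_j+k,\dots,l-1$ is a break. By (2) and the definition of $m_{j+1}$, we have $Q_l-Q_{m_j+k}>-1-H$. Hence $Q_l>Q_{m_j}$. Chaining Definition 6 with (5) gives

$$Y_l^-\ge Y_{m_j}+Q_l-Q_{m_j}>0,$$

so $l$ is not a break. This completes the induction. At $l=m_{j+1}$, one more increment gives $Q_l-Q_{m_j}>-1$. ∎

To conclude, suppose that the event of the lemma holds for some $n\in(m_J,m_{J+1}]$. Step 2 gives $-y\ge Q_n-Q_m>-kJ$, so $J>y/k$. The first $\lfloor y/k\rfloor$ attempts are therefore finite. By Step 1, this has probability at most $(1-q)^{y/k-1}\le2e^{-qy/k}$. ∎

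### A.2 Proof of Lemma 8

**(STEP 1)** *Assertion 1 holds.*

*Proof.* Fix $\eta\in(0,\frac12]$. While the arm has $n$ pulls, its index is smallest at round $\tau_n+1$. Suppose that $I_a(\tau_n+1)<\mu-3\eta$, and write $\beta:=\beta_{\tau_n+1}\ge\beta_n$. Call a count $i\le n$ *low* if

$$S_i+\sqrt{\beta i}<i(\mu-2\eta).$$

Then $n$ is low and $0$ is not. Let $m$ be the smallest count such that $m,\dots,n$ are all low. Since $m-1$ is not low and $S_m\ge S_{m-1}$,

$$S_n-S_m<(n-m)(\mu-2\eta)-(\eta n-1).$$

In particular, $m<n$ once $\eta n>1$.

Take $m\le i<n$ and $t=\tau_{i+1}$. Since $\beta_t\le\beta$, we have $I_a(t)<\mu-2\eta$. Lowness also forces $t>i>\beta\ge\beta_n$. So $\omega_t\le\eta$ once $n$ exceeds a deterministic threshold, and then $i$ is $\eta$-underrated by Lemma 5. Lemma 7 and a union bound over $m$ give, for large $n$,

$$\mathbf P\big(I_a(\tau_n+1)<\mu-3\eta\big)\le2n\exp\big(-p\eta(\eta n-1)/(kH^2)\big).$$

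This is summable in $n$. Apply the Borel–Cantelli lemma and let $\eta\to0$ along a sequence. ∎

**(STEP 2)** *Assertion 2 holds.*

*Proof.* Write $\beta:=\beta_T\ge20$ and $\varepsilon:=\varepsilon_T$. Suppose that the inequality fails at some $n\le N_a(T)$, which forces $n>\beta$. This time, call $i$ *low* if

$$S_i+0.8\sqrt{\beta i}<i(\mu-\varepsilon),$$

and define $m$ as before. With $\theta:=0.1\sqrt{\beta/n}$ and $y:=\sqrt{\beta n}/20$, we get

$$S_n-S_m<(n-m)\mu+1-0.2\sqrt{\beta n}\le(n-m)(\mu-\theta)-y .$$

In particular, $m<n$.

Take $m\le i<n$ and $t=\tau_{i+1}$. Lowness gives $i>0.64\beta$. Hence $\beta/2\le t<T$, so $\omega_t\le\varepsilon$. Moreover $I_a(t)\le\mu+0.2\sqrt{\beta/i}\le2$, and

$$S_i/i+0.6\sqrt{\beta_t/i}+\omega_t\le\mu-0.2\sqrt{\beta/i}\le\mu-\theta .$$

By Lemma 5, $i$ is $\theta$-underrated. Since $\theta y=\beta/200$, Lemma 7 bounds the probability for each pair $(m,n)$ by $2\exp(-p\beta/(200kH^2))\le2T^{-5}$. There are at most $T^2/2$ pairs. ∎

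## Appendix B. Bursts and visit rates

### B.1 The number of bursts: Proof of Lemma 9

**Notations.** Let $\rho_i:=\sqrt{\beta_{\tau_{i+1}}}$ and $u_i:=S_i/i-\mu$. Set

$$J_i:=I_a(\tau_{i+1})-\mu=u_i+\rho_i/\sqrt i .$$

For $m\le i\le n$, we have $J_i\ge x_i\ge0$ and $\rho_i/\sqrt i\le\frac1{2k}$. So $u_i\ge-\frac1{2k}$ and $V(\tau_{i+1})\le2$. For $m\le i<n$, set

$$d_i:=\frac\omega{i+1}+\frac{\rho_{i+1}-\rho_i}{\sqrt{i+1}},\qquad g_i:=x_i+d_i-x_{i+1},\qquad\Phi:=\sum_{i=m}^{n-1}(i+1)g_i .$$

Here $d_i$ accounts for the growth of the schedule, and $g_i$ is the corrected fall of the runner-up.

**(STEP 1)** *We have $g_i\ge0$. If $i+1$ is a break, then moreover $J_{i+1}\le x_i+d_i$.*

*Proof.* Let $t=\tau_{i+1}$ and $M:=\max_{b\ne a}I_b(t+1)$. By (4), $M\le V(t)+\omega/(i+1)$. If $i+1$ is not a break, then $x_{i+1}=M-\mu\le x_i+d_i$. If it is a break, then $I_a(t+1)\le M$. Until its next pull, the index of $a$ gains at most $(\rho_{i+1}-\rho_i)/\sqrt{i+1}$. So $x_{i+1}\le J_{i+1}\le x_i+d_i$. ∎

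Call a break $i$ *poor* if $S_{i+k}-S_i\le k\mu-1$.

**(STEP 2)** *If $i$ is a poor break with $m<i\le n-k$, then $\sum_{l=i-1}^{i+k-1}(l+1)g_l\ge\frac13$.*

*Proof.* The sample mean and the bonus satisfy

$$u_{i+k}\le u_i-\frac{ku_i+1}{i+k}\le u_i-\frac1{2(i+k)},\qquad\frac{\rho_{i+k}}{\sqrt{i+k}}\le\frac{\rho_i}{\sqrt i}+\sum_{l=i}^{i+k-1}d_l .$$

Step 1 gives $J_i\le x_{i-1}+d_{i-1}$, so

$$x_{i+k}\le J_{i+k}\le x_{i-1}+\sum_{l=i-1}^{i+k-1}d_l-\frac1{2(i+k)} .$$

This reads $\sum_{l=i-1}^{i+k-1}g_l\ge\frac1{2(i+k)}$. The $g_l$ are non-negative, their weights are at least $i$, and $i\ge2k$. ∎

**(STEP 3)** *There is $\Gamma$ as in the lemma such that $C_n\le\kappa\big(1+\Gamma+\frac m{4k}+\Phi\big)$.*

*Proof.* Let $n_1$ be the first break, and let $n_{r+1}$ be the first break larger than $n_r+k$. These are finite stopping times. Let $\chi_r$ indicate that $n_r$ is poor. It is $\mathcal G_{n_{r+1}}$-measurable, and Assumption 2 gives $\mathbf E[e^{-\chi_r}\mid\mathcal G_{n_r}]\le e^{-p/2}$. By Ville's inequality,

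$$\Gamma:=\sup_{j\ge0}\Big(\frac{pj}2-\sum_{r\le j}\chi_r\Big)$$

satisfies $\mathbf P(\Gamma>y)\le e^{-y}$. It does not depend on $m$ or $n$.

Let $j$ be the number of $r$ with $n_r+k\le n$. Every break below $n$ lies in $[n_r,n_r+k]$ for some $r\le j+1$, so $B(0,n)\le(k+1)(j+1)$. At most $1+\frac m{k+1}$ of the $n_r$ are at most $m$. For the others, the ranges of summation in Step 2 are disjoint. Hence

$$\frac{pj}2\le\Gamma+1+\frac m{k+1}+3\Phi ,$$

and therefore

$$C_n\le H(k+2)+\frac{2Hm}p+\frac{2H(k+1)}p(1+\Gamma+3\Phi).$$

Conclude with $k\ge2$ and $\kappa=9kH/p$. ∎

Finally, summation by parts gives

$$\Phi=mx_m+\sum_{i=m}^{n-1}x_i-nx_n+\sum_{i=m}^{n-1}(i+1)d_i .$$

The last sum is at most $\omega n+\sqrt{\beta n}$, which proves (7). ∎

### B.2 The asymptotic regime: Proof of Lemma 10

Let $\eta:=\frac12\min_{a\ne*}\Delta_a$. Let $\Theta$ be the smallest positive integer such that:

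- $I_*(t)\ge\mu_*-\eta$ for all $t\ge\Theta$;
- for every arm $a\ne*$, we have $\Gamma\le\Theta$ and $W_n\le\Theta+\eta n/8$ for all $n$.

**(STEP 1)** *$\Theta$ is almost surely finite. It is integrable if $\beta_t\ge L_0\log t$ for all large $t$.*

*Proof.* The variables $\Gamma$ and $\sup_n(W_n-\eta n/8)$ have exponential tails, by Lemma 9 and (3). By the first part of Lemma 8, there are finitely many rounds with $I_*(t)<\mu_*-\eta$. Under the additional condition, since $\varepsilon_t\to0$, the second part bounds the probability of such a round by $t^{-3}$ for large $t$. So the last one has finite mean. ∎

**(STEP 2)** *Assertion 1 holds.*

*Proof.* Choose $m_0$ such that $\omega:=\sup_{t>m_0}\omega_t\le\eta/(8\kappa)$. Set

$$\beta:=\max(1,\beta_T),\qquad m:=\max\big(\Theta,\ m_0,\ \lceil16(\kappa+1)^2\beta/\eta^2\rceil\big).$$

Suppose that $N:=N_a(T+1)>m$. Whenever $a$ is pulled, the runner-up is at least $I_*$. So $x_i\ge\eta$ for $i\ge m$, and both (6) and (7) apply for $m\le n<N$.

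Insert (7) into (6) and use $W_n\le m+\eta n/8$. The error terms that grow with $n$ satisfy

$$\eta n/8+\kappa\omega n+(\kappa+1)\sqrt{\beta n}\le\eta n/2\le nx_n/2 .$$

Since $\Gamma\le m$ and $x_m\le2$, the terms that do not depend on $n$ total at most $4\kappa m$. We obtain

$$(\kappa+\tfrac12)\,nx_n\le\kappa E_n,\qquad E_n:=4m+\sum_{i=m}^{n-1}x_i .$$

With $\gamma:=2\kappa/(2\kappa+1)$, this reads $E_{n+1}\le(1+\gamma/n)E_n$. Hence

$$\eta N\le E_N\le4m\,e^{1/m}(N/m)^\gamma\le5m(N/m)^\gamma .$$

So $N\le m\,(5/\eta)^{2\kappa+1}$, and $m$ is at most a constant times $\beta_T+\Theta$. ∎

**(STEP 3)** *Assertion 2 holds.*

*Proof.* By Step 2, suboptimal arms are pulled $o(t)$ times before round $t$. So the best arm has $t-o(t)$ pulls and $o(t)$ bursts. By (2) and (3), $I_*(t)\to\mu_*$ almost surely.

Let $t$ be a round at which $a\ne*$ is pulled, and let $s<t$ be the last pull of $*$. For large $t$ we have $s\ge t/2$. By (4),

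$$I_*(t)\le V(t)\le V(s)\sqrt{\beta_t/\beta_s}\le I_*(s)\sqrt{\beta_t/\beta_s}.$$

Both ends tend to $\mu_*$, so $x_n\to\Delta_a$. ∎

## Appendix C. An instance with linear regret: Proof of Theorem 3

Arm 2 has one state and pays $\frac12$. Arm 1 is a chain on $\mathbb Z/262\mathbb Z$. From $z\ne0$ it moves to $z+1$ or $z+2$ with equal probabilities. From $0$ it moves to $0$, $1$ or $2$ with equal probabilities. It pays $\frac12+\frac14\sigma(z)$, where $\sigma$ is constant on five blocks.

| Block | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| States | 1–6 | 7–70 | 71–82 | 83–102 | 103–262 |
| $\sigma$ | $+1$ | $0$ | $-1$ | $+1$ | $0$ |
| Rounds spent per lap | 3–6 | 32–64 | 6–12 | 10–20 | at least 80 |

The chain is irreducible and aperiodic. The states $z$ and $z+1$ have the common predecessor $z-1$, so $P'P$ is irreducible. The sum of $\sigma$ over a lap is at least $3-12+10=1$, and laps have finite mean length. Hence $\mu_1>\frac12$.

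**(STEP 1)** *With positive probability, $\sum_{t\le T}R_t\le T/2+3/2$ for all $T$.*

*Proof.* Let $U$ be the sum of $\sigma$ over the past pulls of arm 1, and let $D:=N_1(t)-N_2(t)$. For $t>2$,

$$I_1(t)-I_2(t)=\frac U{4N_1(t)}+\sqrt{\beta_t}\big(N_1(t)^{-1/2}-N_2(t)^{-1/2}\big).$$

For bounded $D$, the second term is $O(\sqrt{\beta_t}\,t^{-3/2})=o(1/t)$. So there is $t_0$ such that UCB obeys two rules.

- If $U=0$, it pulls an arm with the fewest pulls.
- If $U\ge1$, $|D|\le76$ and $t\ge t_0$, it pulls arm 1.

Say that UCB is *balanced* if $U=0$ and $|D|\le1$. With positive probability, the chain stays at $0$ for the first $t_0$ rounds. UCB is then balanced when the chain first enters block 1. We show that it is balanced again at the next entry.

While balanced, UCB pulls arm 2 at most twice in a row. So it pulls arm 1 in block 1, and $D\in\{-1,0\}$ just before the first such pull. From then on it stays on arm 1 until $U$ returns to $0$. Since $U\le6$, this happens within block 3. The whole stay lasts between $34$ and $76$ pulls, and ends with $33\le D\le76$.

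UCB now pulls arm 2 for $D$ rounds. The chain has at most $11+20=31$ rounds left in blocks 3 and 4, so none of them is observed. Block 5 lasts at least $80$ rounds, so UCB becomes balanced within it and remains so until the next entry.

By induction, $0\le U\le6$ forever. The total reward after $T$ rounds is $T/2+U/4$. ∎

**(STEP 2)** *Almost surely, $\sum_{t\le T}R_t\le\mu_1T+o(T)$.*

*Proof.* By the ergodic theorem, the rewards offered by arm 1 in rounds $s+1,\dots,T$ total $\mu_1(T-s)+o(T)$, uniformly in $0\le s\le T$. This settles the case where arm 2 has at most $\sqrt T+1$ pulls. Otherwise, let $s\le T$ be its last pull. Then

$$\hat\mu_1(s)\le I_2(s)\le\tfrac12+\sqrt{\beta_T}\,T^{-1/4}=\tfrac12+o(1).$$

So the reward up to round $s$ is at most $s/2+o(T)$, and only arm 1 is pulled afterwards. ∎

Let $c>0$ be the probability of the event in Step 1. The two steps and Fatou's lemma give $\liminf_T\mathrm{Reg}(T)/T\ge c(\mu_1-\frac12)>0$. ∎

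## Appendix D. Environments that shake: Proof of Proposition 1

**Restless arms.** Let $\mathcal F_t$ be generated by the states of all arms at rounds $0,\dots,t$. Fix an arm with state $Z_t$, kernel $P$, reward function $r$ and $\nu$ states. Let $u$ solve $u=r-\mu+Pu$. Then $h(t):=Pu(Z_{t-1})-\min Pu$ satisfies Assumption 1.

For Assumption 2, let

$$c:=\inf\{P^g(z,z'):g\ge1,\ P(z,z')>0\}.$$

Each of these numbers is positive because of the self-loops, and $P^g(z,z')$ has a positive limit as $g\to\infty$. So $c>0$.

Given $\mathcal G_n$, the state $Z_{\tau_{n+1}}$ is drawn from $P(Z_{\tau_{n+1}-1},\cdot)$. Given $\mathcal F_{\tau_i}$, the delay $\tau_{i+1}-\tau_i$ depends only on the future of the other arms, so it is independent of the future of $Z$. Hence the next $k$ observed states follow any prescribed path of $P$ from $Z_{\tau_{n+1}-1}$ with probability at least $c^k$.

Choose a path that reaches a state of maximal reward within $\nu$ steps and stays there. Along it,

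$$S_{n+k}-S_n-k\mu\ge(k-\nu)(\max r-\mu)-\nu .$$

Since $r$ is not constant, $\max r>\mu$, and the right-hand side exceeds $H+1$ for large $k$. A state of minimal reward gives the other inequality. Take one $k$ that works for all arms, and the smallest $c^k$.

**Reactive environments.** Let $\mathcal F_{t-1}$ contain the state $Z_t$ in which round $t$ is played. Since $P_a$ has a single recurrent class, the equation $u_a=r(\cdot,a)-\mu_a+P_au_a$ has a solution. Take $h_a(t):=u_a(Z_t)-\min u_a$.

Let $c>0$ satisfy $c\le r\le1-c$. Given the past, each reward equals $1$ with probability at least $c$ and $0$ with probability at least $c$. Since $c\le\mu_a\le1-c$, we can take $k=\lceil(H+1)/c\rceil$ and $p=c^k$.

**Dithered rewards.** The new rewards satisfy Assumption 1 with means $(\mu_a+\frac32w)/(1+3w)$ and constant $H':=\max(1,H/(1+3w))$. If $\xi_t=1$, the new reward exceeds its mean by at least

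$$\frac{\frac32w-1}{1+3w}\ge\frac18 .$$

If $\xi_t=0$, it falls below its mean by at least as much. Take $k=\lceil8(H'+1)\rceil$ and $p=2^{-k}$. For $w\ge H$, this gives $H'=1$ and $k=16$. The expected regret for the original rewards is $1+3w$ times that for the new ones. ∎
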